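# Inverse Linear-quadratic Dynamic Games: a Counterexample to a Convergence Theorem and a Short Proof for a Corrected Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the convergence theorem of Martirosyan and Cao for inverse linear-quadratic discrete-time games. The theorem is false as stated. We give a game in which their algorithm returns the zero feedback law at every iteration, for every step size, even when it uses the true input weights and starts below the true state weight. We then prove what can be retained. With a constant step size, the original algorithm succeeds exactly when its iterates are bounded. For a controllable single-input player with distinct real nonzero closed-loop eigenvalues, a sign condition on the initial data ensures success for small steps. Finally, we replace the weight update by a projected gradient step. If the input weights are also updated, the corrected algorithm converges to a solution for small steps under the original hypotheses. If they are fixed, it does so whenever a solution with those weights exists. The proof rests on a single inequality.

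## 1. Introduction

In a non-cooperative dynamic game, several players act on one system and each minimizes a separate cost [2]. The forward problem asks for an equilibrium when the costs are known. The inverse problem starts from an observed equilibrium and asks for costs that explain it. For linear-quadratic (LQ) games, this means finding weight matrices for which given feedback laws form a Nash equilibrium (NE).

One approach comes from inverse optimal control [3] and uses the fact that the optimality conditions are linear in the weights; see [4] for one player and [5] for differential games. Recent convex formulations include [6], [7] and [8]. In particular, [6] reduces a continuous-time problem to least squares over semidefinite cones and proves a convergence rate for a dual block method. Another approach, from inverse reinforcement learning, alternates a Lyapunov equation with an increase of the state weight [9], [10]. Martirosyan and Cao [1] apply it to discrete-time games with $N$ players, and their main result, Theorem 1, asserts convergence. Related iterations for continuous-time stochastic systems appear in [11] and [12]. The argument of [11] bounds all iterates by a solution lying above the initial weight. We show that the discrete-time counterpart of this bound fails, but we do not examine the continuous-time results.

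**No proof of [1, Theorem 1] at its stated strength exists, because the statement is false** (Theorem 1 below). Theorems 2 and 3 give valid statements about the same algorithm. Theorem 4 recovers the intended conclusion under the original hypotheses, but for a different update. That update is the projected Landweber method, and its convergence proof is the classical Fejér monotonicity argument [13], [14], which we give in full. We know of no earlier source for Theorems 1 and 3. All references to [1] concern its arXiv version.

Section 2 describes the game and the claim under study. Section 3 treats the original algorithm and Section 4 the corrected one. Section 5 contains exactly computed examples, and Section 6 lists the remaining questions.

## 2. Problem formulation

This section writes the equilibrium condition as a linear equation in the weights and recalls the algorithm of [1].

*Notations:* Inequalities between symmetric matrices refer to the semidefinite order. Matrices and tuples of matrices carry the Frobenius inner product and norm, and linear maps between them carry the induced norm. We write $\operatorname{sym}X=(X+X^\top)/2$. For symmetric $X$, the matrix $[X]_+$ is obtained by replacing the negative eigenvalues by zero. The $k$-th coordinate vector is $e_k$. A matrix is stable if its spectral radius is less than one.

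### 2.1. LQ games and the equilibrium condition

Consider the dynamics and costs

$$x(t+1)=Ax(t)+\sum_{j=1}^N B_ju_j(t),\qquad u_j(t)=-K_jx(t),$$

$$J_i=\sum_{t\ge0}\Big(x(t)^\top Q_ix(t)+\sum_{j=1}^N u_j(t)^\top R_{ij}u_j(t)\Big),$$

where $x(t)\in\mathbb R^n$ and $u_j(t)\in\mathbb R^{m_j}$. A tuple $\theta_i=(Q_i,R_{i1},\dots,R_{iN})$ of symmetric matrices is *admissible* if all its blocks are positive semidefinite and $R_{ii}>0$.

In a stabilizing profile, $K_i$ is a *best response* if, for every initial state, it minimizes $J_i$ among the gains of player $i$ that keep the closed loop stable. The profile is a NE if every $K_i$ is a best response. We use the standing hypothesis of [1].

**Assumption 1.** The observed profile $(K_{1,o},\dots,K_{N,o})$ is a NE for some unknown admissible weights $\theta_{i,o}$. In particular, $F=A-\sum_jB_jK_{j,o}$ is stable.

The algorithms treat the players separately. We therefore fix $i$ and abbreviate

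$$\theta=\theta_i,\quad Q=Q_i,\quad R=R_{ii},\quad B=B_i,\quad K=K_{i,o},\quad A_i=F+BK.$$

Let $\mathcal L(X)=\sum_{t\ge0}(F^\top)^tXF^t$, the unique solution $P$ of the Stein equation $P=X+F^\top PF$. Define

$$\begin{aligned}
P(\theta)&=\mathcal L\Big(Q+\sum_jK_{j,o}^\top R_{ij}K_{j,o}\Big),\\
G(\theta)&=R+B^\top P(\theta)B,\\
E(\theta)&=B^\top P(\theta)F-RK .
\end{aligned}\tag{1}$$

All three maps are linear in $\theta$. For admissible $\theta$ we have $P\ge0$ and $G\ge R>0$. Since $B^\top PA_i=GK+E$, the feedback law associated with $P$ is

$$\tilde K(\theta):=G^{-1}B^\top PA_i=K+G^{-1}E.\tag{2}$$

The next lemma is the standard completion of squares from policy iteration (cf. [15]).

**Lemma 1.** For admissible $\theta$, the gain $K$ is a best response if and only if $E(\theta)=0$.

*Proof.* Replace $K$ by $K+D$, where $F_D=F-BD$ is stable, and let $P_D$ be the new cost matrix. Subtracting the two Stein equations gives

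$$P_D-P=\sum_{t\ge0}(F_D^\top)^t\big(D^\top GD-D^\top E-E^\top D\big)F_D^t .$$

If $E=0$, then $P_D\ge P$. If $E\ne0$, take $D=\tau G^{-1}E$ with $\tau\in(0,1)$ so small that $F_D$ is stable. The bracket equals $(\tau^2-2\tau)E^\top G^{-1}E$, which is negative semidefinite and nonzero. Hence the cost decreases for some initial state. ∎

### 2.2. The inverse problem and the convergence claim

By Lemma 1, the inverse problem is to find an admissible zero of $E$ for each player. We call such a zero a *solution*.

Write $P^{(s)},G^{(s)},E^{(s)},\tilde K^{(s)}$ for the values of (1) and (2) at an iterate $\theta^{(s)}$. Our $P^{(s)}$ is denoted $P_i^{(s+1)}$ in [1]. Without the stopping test, the iteration [1, (26), (34)] reads as follows.

> **Algorithm 1 (Martirosyan and Cao).**
> 1. Choose an admissible $\theta^{(0)}$ and a step size $\alpha>0$. Keep all $R_{ij}$ fixed.
> 2. For $s=0,1,\dots$, compute $P^{(s)}$ and set
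> $$Q^{(s+1)}=Q^{(s)}+\alpha\Delta^{(s)},\qquad \Delta=(\tilde K-K)^\top G(\tilde K-K)=E^\top G^{-1}E.\tag{3}$$

We say that a run *succeeds* if $\theta^{(s)}$ converges to an admissible $\theta^\infty$ with $\tilde K(\theta^\infty)=K$. By continuity, $P^{(s)}$ then converges and $\tilde K^{(s)}\to K$.

**Claim ([1, Theorem 1]).** Under Assumption 1, for every admissible initialization there is an $\alpha>0$ for which Algorithm 1 succeeds.

The argument in [1] uses two further hypotheses. The first is that some state weight $\bar Q$ gives a solution with the chosen $R_{ij}$. The second is that $Q^{(0)}\le\bar Q$, for which [1, Remark 5] recommends $Q^{(0)}=0$ or $Q^{(0)}=\epsilon I$.

**Problem 1.** Decide whether the Claim holds, with or without these two hypotheses, and find conditions under which Algorithm 1 succeeds.

**Problem 2.** Find an update that succeeds from every admissible initialization under Assumption 1 alone.

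## 3. Problem 1: Original algorithm

This section refutes both readings of the Claim and then gives conditions for convergence.

### 3.1. Failure of convergence

**Theorem 1.** For every $N\ge1$ there is a controllable game satisfying Assumption 1, with $n=2N$, scalar inputs, $Q_{i,o}>I$ and $K_{i,o}\ne0$, that has the following property. For every player, every admissible initialization with diagonal $Q^{(0)}$, and every $\alpha>0$, Algorithm 1 gives

$$\tilde K^{(s)}=0\ \text{ for all } s,\qquad \|Q^{(s)}\|\to\infty .$$

*Proof.* Let

$$\hat A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad
\hat F=\begin{pmatrix}0&1\\0&-\frac13\end{pmatrix},\quad
\hat Q=\begin{pmatrix}4&3\\3&5\end{pmatrix},\quad
\hat P=\begin{pmatrix}4&3\\3&8\end{pmatrix},$$

and set

$$A=I_N\otimes\hat A,\quad B_i=e_{2i},\quad K_{i,o}=\tfrac13e_{2i}^\top,\quad Q_{i,o}=I_N\otimes\hat Q,\quad R_{ij,o}=1 .$$

The system is controllable because $Ae_{2i}=e_{2i-1}$. Also $\hat Q>I$, and $F=I_N\otimes\hat F$ is stable. For symmetric $X$,

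$$\hat F^\top X\hat F=\operatorname{diag}\big(0,\ X_{11}-\tfrac23X_{12}+\tfrac19X_{22}\big).\tag{4}$$

Hence $\hat P-\hat F^\top\hat P\hat F=\hat Q+\operatorname{diag}(0,\frac19)$, and so $P(\theta_{i,o})=I_N\otimes\hat P$. For the true weights this gives $G=9$ and $B^\top PA_i=3e_{2i}^\top$, that is, $\tilde K=K$. By (2) and Lemma 1, the observed profile is a NE.

Now suppose that $Q^{(s)}$ is diagonal. Each $K_{j,o}^\top R_{ij}K_{j,o}$ is diagonal too, so $P^{(s)}$ is diagonal by (4). Thus $B^\top P^{(s)}$ is a multiple of $e_{2i}^\top$. Row $2i$ of $A_i=A-\sum_{j\ne i}B_jK_{j,o}$ is zero, so $\tilde K^{(s)}=0$. The update becomes

$$Q^{(s+1)}=Q^{(s)}+\tfrac{\alpha}{9}\,G^{(s)}e_{2i}e_{2i}^\top,\qquad G^{(s)}\ge R>0.\tag{5}$$

This matrix is again diagonal, and one entry has grown by at least $\alpha R/9$. Both assertions follow by induction. ∎

**Remark 1.** Take the true input weights $R_{ij}=1$ and $Q^{(0)}=\epsilon I$ with $0\le\epsilon\le1$. Both further hypotheses then hold with $\bar Q=Q_{i,o}$, so they do not rescue the Claim. Varying the positive step size with $s$ does not help either, since $\tilde K^{(s)}$ remains zero. The faulty step in [1] is the assertion that the increments $\Delta^{(s)}$ decrease. In (5) they grow without bound.

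### 3.2. Conditions for convergence

The monotone convergence argument intended in [1] and used in [11] proves the following.

**Theorem 2.** Let $F$ be stable, $\theta^{(0)}$ admissible and $\alpha>0$. Algorithm 1 succeeds if and only if the sequence $Q^{(s)}$ is bounded.

*Proof.* A convergent sequence is bounded. Conversely, $Q^{(s)}$ is nondecreasing by (3), so it converges if it is bounded. The limit $\theta^\infty$ is admissible. Passing to the limit in (3) gives $E^\top G^{-1}E=0$ at $\theta^\infty$. Hence $E(\theta^\infty)=0$, and (2) gives $\tilde K(\theta^\infty)=K$. ∎

For one class of players, boundedness can be certified from the initial data.

**Assumption 2.** The player has a single input, $(F,B)$ is controllable, and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $F$ are real, distinct and nonzero.

By controllability, the eigenvectors $v_k$ of $F$ can then be scaled so that $B=v_1+\dots+v_n$. Put

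$$y_k^{(s)}=-\frac{E^{(s)}v_k}{\lambda_k}=\frac{RKv_k}{\lambda_k}-B^\top P^{(s)}v_k,\tag{6}$$

$$\sigma^{(s)}=\sum_ky_k^{(s)},\qquad M_{kl}=\frac{\lambda_k\lambda_l}{1-\lambda_k\lambda_l},\qquad \mu=\max_{k,l}M_{kl}>0.$$

**Theorem 3.** Let $F$ be stable, let Assumption 2 hold, and let $\theta^{(0)}$ be admissible.

(a) If $y_k^{(0)}\ge0$ for all $k$, then Algorithm 1 succeeds for every $\alpha>0$ with $\alpha\mu\sigma^{(0)}\le G^{(0)}$.

(b) Suppose that $n=1$, or that $n=2$ and $\lambda_1\lambda_2<0$. If $y_k^{(0)}<0$ for some $k$, then Algorithm 1 fails for every $\alpha>0$.

*Proof.* We have $P^{(s+1)}-P^{(s)}=\alpha\mathcal L(\Delta^{(s)})$ and $v_l^\top\mathcal L(X)v_k=v_l^\top Xv_k/(1-\lambda_k\lambda_l)$. Therefore

$$y_k^{(s+1)}=y_k^{(s)}\Big(1-\frac{\alpha}{G^{(s)}}\sum_lM_{kl}\,y_l^{(s)}\Big).\tag{7}$$

Summing (6) over $k$ shows that $G^{(s)}+\sigma^{(s)}$ does not depend on $s$. Since $G^{(s)}$ is nondecreasing, $\sigma^{(s)}$ is nonincreasing.

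(a) If all $y_l^{(s)}\ge0$, then

$$\alpha\sum_lM_{kl}\,y_l^{(s)}\le\alpha\mu\sigma^{(0)}\le G^{(s)},$$

so all $y_k^{(s+1)}\ge0$ by (7). Thus $\sigma^{(s)}\ge0$ for all $s$, and $G^{(s)}$ is bounded. Moreover $G^{(s)}\ge\operatorname{tr}(WQ^{(s)})$, where $W=\sum_tF^tBB^\top(F^\top)^t$ is positive definite by controllability. Hence $Q^{(s)}$ is bounded, and Theorem 2 applies.

(b) Suppose the run succeeds. Then every $y_k^{(s)}\to0$, so $\sigma^{(s)}\ge0$ for all $s$. For $n=1$ this is already a contradiction. For $n=2$, label the eigenvalues so that $y_2^{(0)}<0$. Whenever $y_2^{(s)}<0$, we have $y_1^{(s)}>0$. Since $M_{21}<0<M_{22}$, (7) then gives $y_2^{(s+1)}<y_2^{(s)}$. So $y_2^{(s)}$ cannot tend to zero. ∎

**Remark 2.** If $\bar Q$ gives a solution with the chosen $R_{ij}$, then $y_k^{(0)}=B^\top\mathcal L(\bar Q-Q^{(0)})v_k$. For $n=1$, the sign condition is therefore exactly the condition $Q^{(0)}\le\bar Q$ of [1]. In higher dimensions that condition gives $\sigma^{(0)}\ge0$, but it does not control the individual terms.

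## 4. Problem 2: Corrected algorithm

This section keeps the Stein equation of Algorithm 1 and changes the weight update.

### 4.1. Corrected algorithm

We first show that any answer to Problem 2 must be allowed to change the input weights.

**Proposition 1.** There are a game satisfying Assumption 1 and an input weight $R>0$ for which no state weight gives a solution.

*Proof.* Take $N=1$, $A=B=I_2$ and $K=\operatorname{diag}(\frac12,\frac23)$, so that $F=\operatorname{diag}(\frac12,\frac13)$. The weights $Q_o=\operatorname{diag}(\frac12,\frac43)$ and $R_o=I_2$ give $P=\operatorname{diag}(1,2)$ and $E=0$, so Assumption 1 holds. For $R=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, the equation $E=0$ forces $P=RKF^{-1}=\begin{pmatrix}2&2\\1&4\end{pmatrix}$, which is not symmetric. ∎

The increment in (3) is quadratic in $E$, so it ignores the sign of the error. We use instead the gradient $E^*(E(\theta))$ of $\frac12\|E(\theta)\|^2$, where $E^*$ is the adjoint of the linear map $E$. The iterates are kept in one of the sets

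$$\begin{aligned}
\mathcal C_{\rm free}&=\{\theta:\ Q\ge0,\ R_{ij}\ge0\ (j\ne i),\ R_{ii}\ge R_{ii}^{(0)}\},\\
\mathcal C_{\rm fix}&=\{\theta:\ Q\ge0,\ R_{ij}=R_{ij}^{(0)}\text{ for all }j\}.
\end{aligned}$$

Both are closed and convex, contain $\theta^{(0)}$, and consist of admissible tuples. Let $\Pi_{\mathcal C}$ denote the nearest-point projection onto $\mathcal C$.

> **Algorithm 2 (corrected update).**
> 1. Choose an admissible $\theta^{(0)}$, a set $\mathcal C\in\{\mathcal C_{\rm free},\mathcal C_{\rm fix}\}$, and $\alpha>0$ with $\alpha\|E\|^2<2$.
> 2. For $s=0,1,\dots$, compute $P^{(s)}$ and set
> $$\theta^{(s+1)}=\Pi_{\mathcal C}\big(\theta^{(s)}-\alpha E^*(E^{(s)})\big).\tag{8}$$

**Remark 3.** The step is explicit, and the operator norm $\|E\|$ depends only on the dynamics and the observed gains. Given $Z$, let $Y$ solve the Stein equation $Y=\operatorname{sym}(BZF^\top)+FYF^\top$. By (1) and cyclicity of the trace,

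$$\langle Z,E(\theta)\rangle=\langle Y,Q\rangle+\sum_j\langle K_{j,o}YK_{j,o}^\top,R_{ij}\rangle-\langle\operatorname{sym}(ZK^\top),R_{ii}\rangle,$$

which displays the blocks of $E^*(Z)$. The projection acts blockwise, and a constraint $X\ge X_0$ is enforced by $X\mapsto X_0+[X-X_0]_+$. For $\mathcal C_{\rm fix}$, the whole update is $Q^{(s+1)}=[Q^{(s)}-\alpha Y]_+$ with $Z=E^{(s)}$.

### 4.2. Convergence and Nash optimality

The following result does not use Section 3 or Assumption 2.

**Theorem 4.** Let Assumption 1 hold, let $\theta^{(0)}$ be any admissible initialization, and let $\alpha>0$ satisfy $\alpha\|E\|^2<2$.

(a) With $\mathcal C=\mathcal C_{\rm free}$, Algorithm 2 succeeds. That is, the weights and $P^{(s)}$ converge, the limiting weights are admissible, and

$$(R_{ii}^\infty+B_i^\top P^\infty B_i)^{-1}B_i^\top P^\infty A_i=K_{i,o}.$$

(b) With $\mathcal C=\mathcal C_{\rm fix}$, Algorithm 2 succeeds if and only if a solution with the initial input weights exists.

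*Proof.* In case (a), Lemma 1 and linearity give $E(\tau\theta_{i,o})=0$ for all $\tau$, and $\tau\theta_{i,o}\in\mathcal C_{\rm free}$ for large $\tau$. In case (b), the limit of a successful run is a solution in $\mathcal C_{\rm fix}$, which proves necessity. It remains to prove success when $\mathcal C$ contains a zero of $E$.

Let $\bar\theta$ be any such zero, and put $c=\alpha(2-\alpha\|E\|^2)>0$. Projection onto a closed convex set does not increase the distance to any point of that set. Also $\langle\theta^{(s)}-\bar\theta,E^*(E^{(s)})\rangle=\|E^{(s)}\|^2$. Hence

$$\begin{aligned}
\|\theta^{(s+1)}-\bar\theta\|^2&\le\|\theta^{(s)}-\bar\theta-\alpha E^*(E^{(s)})\|^2\\
&\le\|\theta^{(s)}-\bar\theta\|^2-c\,\|E^{(s)}\|^2 .
\end{aligned}\tag{9}$$

Thus $\theta^{(s)}$ is bounded and $\sum_s\|E^{(s)}\|^2<\infty$. A subsequence therefore converges to some $\theta^\infty\in\mathcal C$ with $E(\theta^\infty)=0$.

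Now apply (9) with $\bar\theta=\theta^\infty$. The distance to $\theta^\infty$ is nonincreasing and tends to zero along a subsequence, so the whole sequence converges. Finally, $P^{(s)}\to P(\theta^\infty)$ by linearity, and $\tilde K(\theta^\infty)=K$ by (2). ∎

**Corollary 1.** If the run of every player succeeds, for either algorithm, then the observed profile is a NE of the game with the limiting weights. Under Assumption 1, this is always the case for Algorithm 2 with $\mathcal C_{\rm free}$.

*Proof.* By (2), each limit is an admissible zero of that player's map $E$. Apply Lemma 1. ∎

## 5. Examples

This section compares the two algorithms and shows that the failure of Algorithm 1 can survive perturbation. All values are exact.

### 5.1. Both algorithms on the counterexample

Take the game of Theorem 1 with $N=1$. From (4),

$$P_{12}=Q_{12},\qquad P_{22}=\tfrac18\,(9Q_{11}+9Q_{22}-6Q_{12}+R),$$

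and therefore

$$E(\theta)=\big(0,\ \langle\Gamma,Q\rangle-\tfrac38R\big),\qquad \Gamma=\frac18\begin{pmatrix}-3&5\\5&-3\end{pmatrix}.$$

Start from $R=1$ and $Q^{(0)}=0$. Along the run of Algorithm 1 we have $G=\frac98(1+Q_{22})$, so (5) yields

$$Q^{(s)}=\operatorname{diag}\big(0,\ (1+\alpha/8)^s-1\big).$$

For Algorithm 2 we have $\|E\|^2=77/64$, so $\alpha=1$ is allowed. Use $\mathcal C_{\rm fix}$, and write $\Gamma=\frac14U-(I-U)$ with the orthogonal projector $U=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}$. For $0\le q\le\frac32$, the update sends $qU$ to $(\frac{15}{16}q+\frac3{32})U$. Hence

$$Q^{(s)}=\frac34\Big(1-\big(\tfrac{15}{16}\big)^s\Big)\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

In the limit $P_{12}=\frac34$ and $G=\frac94$, which gives the observed gain $(0,\frac13)$.

### 5.2. Failure that persists under perturbation

The matrices $A$ and $F$ in Theorem 1 are singular, but failure does not require this. Take $N=1$, $R_o=1$ and

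$$A=\begin{pmatrix}1&0.01\\0.5&-0.49\end{pmatrix},\quad B=\begin{pmatrix}1\\1\end{pmatrix},\quad K=\begin{pmatrix}0.5&0.01\end{pmatrix},\quad Q_o=\begin{pmatrix}0.65&-0.255\\-0.255&0.1349\end{pmatrix}>0 .$$

Then $F=\operatorname{diag}(0.5,-0.5)$ and

$$P(\theta_o)=\begin{pmatrix}1.2&-0.2\\-0.2&0.18\end{pmatrix},\qquad B^\top P(\theta_o)F=K.$$

So Assumptions 1 and 2 hold, with $v_k=e_k$.

Choose $R=1$ and $Q^{(0)}=\epsilon I<Q_o$ with $\epsilon\ge0$. All entries of $P^{(0)}=\mathcal L(\epsilon I+K^\top K)$ are positive, so

$$y_2^{(0)}=-0.02-B^\top P^{(0)}e_2<0 .$$

By Theorem 3(b), Algorithm 1 fails for every $\alpha>0$. Stability, Assumption 2 and the inequalities $\lambda_1\lambda_2<0$ and $y_2^{(0)}<0$ are open conditions. The failure therefore persists under small changes of $A$, $B$, $K$ and the admissible initial weights.

## 6. Conclusions

The convergence theorem of [1] fails even with the true input weights and the recommended initialization. The original algorithm succeeds exactly when its iterates are bounded, and under Assumption 2 a sign condition guarantees this for small steps. A projected gradient update of all the weights gives the intended conclusion under the original hypotheses, by the single inequality (9).

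Two questions are not settled here. One is to characterize, for general games, the initial data from which Algorithm 1 succeeds. The other is to analyse Algorithm 2 when $E$ is estimated from noisy data. Any model-free method that reproduces the iterates of Algorithm 1 exactly inherits the counterexamples above.
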